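# On the Learnability of Description Logic Rules: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carin-$\mathcal{ALN}$ admits description logic terms as predicates in datalog rules. The main theorem of Kietz [2002] says that one such rule is polynomially learnable from ground facts if its Horn part is $i,j$-determinate and $k$-literal-local, and its description logic terms have bounded depth and stand on determinate variables. We give a short proof that needs no encoding into Horn logic and imports no learnability result.

The statement needs one correction. Kietz identifies two notions of coverage: matching a rule against the completed facts, which his proof uses, and logical consequence, which his definition of learning uses. They differ. For matching we prove the theorem with no further restriction. For logical consequence we prove it when the world is closed or the terms stand on head variables, and we show that in general it is false unless P = NP.

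## 1 Introduction

Carin [Levy and Rousset, 1998] joins Horn logic (HL) with description logic (DL), and Rouveirol and Ventos [2000] suggested its $\mathcal{ALN}$ version as a hypothesis language. For Horn clauses, polynomial learning algorithms are known for determinate clauses of bounded depth [Muggleton and Feng, 1992; Džeroski et al., 1992] and for local clauses [Cohen, 1995]. Kietz and Lübbe [1994] combined the two restrictions, and Kietz [2002, Theorem 5] extended the combination by DL-terms.

His proof is the only one we know. It normalizes terms by twelve rewrite rules and encodes them as Horn literals. It extends $\theta$-subsumption by intervals and $\bot$, and appeals to the correctness of structural subsumption. It then completes the facts by rules involving disjointness cliques and least common subsumers, and finally cites the learnability of the resulting Horn clauses.

We replace this by one observation: over given facts, every DL-term of bounded depth acts as a conjunction of members of a single list of polynomial length. A learner can therefore keep the members that hold on all positive examples and discard the rest.

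The ingredients are familiar. Splitting terms into paths gives the concept-centered normal form of Baader et al. [1999]; see also Baader and Küsters [1998]. Our three expansion rules are tableau rules [Baader and Sattler, 2000], with the single-filler device used by Kietz. The learner combines the clause constructions cited above with the elimination method of Valiant [1984].

Section 2 constructs the list. Section 3 defines the learning problem (3.1) and proves the theorem (3.2). These two sections contain the whole proof. Section 4 and the appendix examine how far the theorem holds for logical consequence.

## 2 The Description Logic $\mathcal{ALN}$

A finite signature is given with the input. Its unary predicates $P$ are the primitive concepts, and its binary predicates $r$ are the roles. *DL-terms* are built from
$$\top,\quad \bot,\quad P,\quad \neg P,\quad {\ge}n\,r,\quad {\le}n\,r$$
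by $C\sqcap D$ and $\forall r.C$. An element satisfies ${\ge}n\,r$ if it has at least $n$ $r$-successors, ${\le}n\,r$ if it has at most $n$, and $\forall r.C$ if all of them satisfy $C$. Numbers may be written in binary. The *depth* of a term is its nesting depth of $\forall$.

An *HL-literal* is an ordinary function-free atom, and a *DL-literal* is a DL-term applied to one argument. A *fact* is a ground literal of either kind. The semantics is open-world, and distinct constants denote distinct elements. If a set of facts contains $r(a,b)$, we call $b$ an *$r$-filler* of $a$.

**Definition 1 (Completion, clash).** The completion $S^*$ of a finite set $S$ of facts is obtained by applying these rules until nothing changes.

1. From $[C\sqcap D](a)$, add $C(a)$ and $D(a)$.
2. From $[\forall r.C](a)$ and $r(a,b)$, add $C(b)$.
3. If $[{\ge}n\,r](a)$ is present with $n\ge1$ and $a$ has no $r$-filler, add $r(a,b)$ for a new constant $b$.

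Let $\mu(a,r)$ be the maximum of the number of $r$-fillers of $a$ in $S^*$ and all $n$ with $[{\ge}n\,r](a)\in S^*$. A *clash* is a fact $\bot(a)$, a pair $P(a),\neg P(a)$, or a fact $[{\le}m\,r](a)$ with $m<\mu(a,r)$.

**Lemma 1 (Consistency).** *$S^*$ is computable in polynomial time, and $S$ is consistent iff $S^*$ has no clash. In that case $S^*$ entails an HL-fact iff it contains it.*

*Proof.* A new constant is determined by a constant of $S$ and the word of roles leading from there to it. This word is read along a downward path in the syntax tree of a term of $S$. So there are at most $|S|^3$ new constants, where $|S|$ is the size of $S$. Each constant carries only subterms of terms of $S$, which gives the time bound.

Take a model of $S$. Whenever rule 3 adds $r(a,b)$, give $b$ as its value some $r$-successor of the value of $a$. All facts of $S^*$ become true. Distinct $r$-fillers of a constant still have distinct values, since a new filler is the only one. Hence there is no clash.

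Conversely, suppose there is no clash. Define an interpretation $M$ on the pairs $(a,\nu)$, with $a$ a constant of $S^*$ and $\nu\in\mathbb N$, in which $a$ denotes $(a,0)$:

- $(a,\nu)$ is in $P$ iff $P(a)\in S^*$.
- For each $r$, all copies of $a$ have the same $\mu(a,r)$ successors. These are $(b,0)$ for every $r$-filler $b$, together with further copies of one filler if needed. Rule 3 guarantees such a filler.
- The remaining predicates hold exactly as listed in $S^*$.

By induction on $C$, if $C(a)\in S^*$ then every $(a,\nu)$ satisfies $C$. The base cases use the absence of clashes, and the two inductive steps are rules 1 and 2. So $M$ is a model of $S^*$. Finally, dropping second coordinates turns every true HL-atom of $M$ into a fact of $S^*$, which proves the last claim. $\square$

From now on $i,j,k$ are fixed positive integers, $B$ is a consistent set of facts, and $N$ is the size of $B$ together with the signature.

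**Definition 2 (Path term).** A *path term* has the form $\forall r_1.\cdots\forall r_d.A$, where $0\le d\le i$ and $A$ is one of $\bot$, $P$, $\neg P$, ${\ge}n\,r$ with $n\ge1$, or ${\le}n\,r$.

Since $\forall r$ distributes over $\sqcap$, every term of depth at most $i$ is equivalent to a possibly empty conjunction of path terms. For instance, $\forall \mathit{has\_car}.(\mathit{car}\sqcap{\le}0\,\mathit{has\_load})$ splits into $\forall \mathit{has\_car}.\mathit{car}$ and $\forall \mathit{has\_car}.{\le}0\,\mathit{has\_load}$.

**Lemma 2 (Polynomially many path terms suffice).** *In polynomial time one can compute a list $\Pi$ of path terms, and all facts $\alpha(a)$ entailed by $B^*$ with $\alpha\in\Pi$ and $a$ a constant of $B^*$. The list has the following property. For every term $C$ of depth at most $i$ there is $\Pi_C\subseteq\Pi$ such that, for all constants $a$ of $B^*$,*
$$B^*\models C(a)\iff B^*\models\alpha(a)\ \text{ for all }\alpha\in\Pi_C .$$

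*Proof.* Let $\alpha=\forall r_1.\cdots\forall r_d.A$. The complement $\bar A$ of $A$ is again a term: in the order of Definition 2, it is $\top$, $\neg P$, $P$, ${\le}(n-1)\,r$ or ${\ge}(n+1)\,r$. A model falsifies $\alpha(a_0)$ iff it has an $r_1\cdots r_d$-path from $a_0$ into $\bar A$. Naming the elements of this path shows that $B^*\not\models\alpha(a_0)$ iff one of the sets
$$B^*\cup\{r_1(a_0,a_1),\ \dots,\ r_d(a_{d-1},a_d),\ \bar A(a_d)\}\tag{1}$$
is consistent, where $a_1,\dots,a_d$ range over the constants of $B^*$ and $d$ extra constants. There are polynomially many such sets, and Lemma 1 tests each of them.

Let $K$ consist of $0,\dots,N+i$ and the numbers occurring in $B$. Let $\Pi$ consist of the path terms that use no number outside $K$. This list has polynomial size. It remains to show that a number $n$ in $A$ can be rounded into $K$ without changing the outcome of any test (1).

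- Let $A={\ge}n\,r$. The fact $\bar A(a_d)$ triggers no rule. It causes a clash iff $n\le\mu(a_d,r)$, and $\mu(a_d,r)\in K$. So round $n$ up to the next member of $K$, or replace $A$ by $\bot$ if there is none.
- Let $A={\le}n\,r$. The fact $\bar A(a_d)$ triggers the same rules for every $n$. It causes a clash iff some $[{\le}m\,r](a_d)$ with $m\le n$ is present, and any such $m$ is in $K$. So round $n$ down to the next member of $K$. $\square$

## 3 Induction of Description Logic Programs

The examples $E^+$ and $E^-$ are ground atoms of a target predicate $h$ of any positive arity. This predicate occurs neither in $B$ nor in rule bodies.

Determinacy refers to a set $U\supseteq E^+\cup E^-$ of such atoms, given with the input. One may take the examples themselves or, if $h$ has bounded arity, all its atoms over the constants of $B$. By adding facts $\top(a)$, we assume that all constants of $U$ occur in $B$. Clauses may mention the constants of $B$.

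### 3.1 The learning problem

**Definition 3 (Match, coverage).** A *match* of a clause on an atom $e$ is a substitution $\theta$ of constants of $B^*$ for its variables that turns the head into $e$ and satisfies $B^*\models L\theta$ for every body literal $L$. The clause *covers* $e$ if it has a match on $e$.

This is the relation that Kietz's subsumption test against the completed facts is designed to compute. His Theorem 2 identifies that test with logical consequence, but a single fact refutes the identification. Take
$$B=\{r(a,a)\},\qquad H:\ h(X)\leftarrow r(X,Y),\ [\forall r.{\ge}1\,r](Y).$$
If in a model every successor of $a$ has a successor, then $Y=a$ satisfies the body. Otherwise some successor of $a$ has none, and it satisfies the DL-literal vacuously. So $B,H\models h(a)$.

Yet $H$ has no match on $h(a)$, because $B\not\models[\forall r.{\ge}1\,r](a)$. Kietz's test fails as well, since his completion adds only $[{\ge}1\,r](a)$. Section 4.2 shows that no polynomial test can close this gap unless P = NP.

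**Definition 4 ($ijk$-clause).** An *$ijk$-clause* has the form
$$A\leftarrow L_1,\dots,L_m,\ \mathit{Loc}_1,\dots,\mathit{Loc}_p,\ C_1(X_1),\dots,C_q(X_q)$$
and satisfies the following conditions.

1. The $L_l$ are HL-literals of arity at most $j$. Each prefix $A\leftarrow L_1,\dots,L_l$ has at most one match on each $e\in U$. The variables of $A,L_1,\dots,L_m$ are called *determinate*.
2. Determinate variables have depth at most $i$. Constants and head variables have depth $0$. A variable first occurring in $L_l$ has depth one more than the greatest depth of the earlier variables in $L_l$, or depth $1$ if there are none.
3. Each *local* $\mathit{Loc}_l$ consists of at most $k$ HL-literals of arity at most $j$. Its non-determinate variables occur nowhere else.
4. Each $X_l$ is determinate, and each $C_l$ has depth at most $i$.

Coverage of $e\in U$ by such a clause is decidable in polynomial time. Extend the unique match through $L_1,\dots,L_m$, try all values for the at most $jk$ private variables of each local, and test the DL-literals as in Lemma 2.

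### 3.2 Learning Carin-$\mathcal{ALN}$

**Theorem 1 (Polynomial learnability).** *There is a polynomial-time algorithm which, given $B,U,E^+,E^-$, returns an $ijk$-clause covering all of $E^+$ and none of $E^-$ if one exists, and "no" otherwise. The size of the clause is polynomial in $N$ and the arity of $h$.*

*Proof.* If $E^+$ is empty, return $h(X_1,\dots,X_n)\leftarrow\bot(X_1)$. Otherwise proceed as follows.

1. **Head.** Where all positive examples have the same constant, write that constant. Elsewhere write variables, using the same variable in two positions iff these agree in every positive example. This is the generalization of Plotkin [1970]. By construction it is an instance of every atom of which all positive examples are instances.

2. **Determinate part.** A *pattern* is an HL-literal of arity at most $j$ over the constants of $B$, the variables of the current clause, and placeholders $*_1,\dots,*_j$. To *append* it, replace the placeholders by fresh variables and add it to the body. Call it *admissible* if appending it leaves all depths at most $i$, at most one match on each atom of $U$, and a match on each positive example. Append admissible patterns, each at most once, for as long as possible. Call the result $D$.

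3. **Tests.** A *test* is either a literal $\alpha(X)$, with $\alpha\in\Pi$ and $X$ a variable of $D$, or a local over the constants of $B$, the variables of $D$ and $jk$ private variables. Add to $D$ every test $G$ for which $D$ extended by $G$ alone covers $E^+$, renaming private variables apart. Call the result $H$.

4. **Answer.** Return $H$ if it covers no negative example, and "no" otherwise.

*Time and size.* Let $t_d$ count the constants of $B$ and the variables of depth at most $d$. A body variable of depth at most $d+1$ is introduced by a pattern over these $t_d$ terms, and each pattern introduces at most $j$ variables. Hence
$$t_{d+1}\le t_0+jN(t_d+j)^j .$$
As $i,j,k$ are fixed, the numbers of variables, patterns and tests are polynomial in $N$ and the arity of $h$. Each check takes polynomial time.

*Correctness.* The clause $H$ is an $ijk$-clause. It covers each positive example, because all its tests succeed under the one match of $D$. Let $T$ be any $ijk$-clause covering $E^+$. It suffices to show that $T$ covers everything that $H$ covers.

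Let $T_l$ be the prefix of $T$ ending with its determinate literal $L_l$. We construct a substitution $\sigma$ that maps each $T_l$ into $D$ without increasing depths. Step 1 provides $\sigma$ on the head $T_0$.

Suppose $\sigma$ is defined on $T_{l-1}$. Turn $L_l$ into a pattern by applying $\sigma$ to its old variables and replacing its new variables by distinct placeholders. If $\theta$ is the match of $D$ on some $e\in U$, then $\sigma\theta$ is the unique match of $T_{l-1}$ on $e$. So the extensions of $\theta$ to the pattern correspond to the matches of $T_l$ on $e$. There is at most one of these, and exactly one if $e$ is positive. The depth bound is inherited from $T$.

The pattern was therefore admissible when step 2 ended, so it had already been appended. Extend $\sigma$ by sending the new variables of $L_l$ to the fresh variables created then. This completes the induction.

On each positive example, $\sigma\theta$ is the only match of the determinate part of $T$, so all locals and DL-literals of $T$ succeed under it. Consequently, step 3 added the $\sigma$-image of every local of $T$, up to renaming private variables. For each DL-literal $C(X)$ of $T$ with $X\sigma$ a variable, it added all $\alpha(X\sigma)$ with $\alpha\in\Pi_C$, by Lemma 2. If $X\sigma$ is a constant, then $B^*\models C(X\sigma)$ outright. By Lemma 2 again, every match of $H$ yields a match of $T$. $\square$

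**Corollary 1 (PAC learning).** *Let examples be drawn from any distribution on the $h$-atoms over the constants of $B$, and labelled by an $ijk$-clause that is determinate on all these atoms. With probability $1-\delta$ one can obtain a polynomial-time classifier of error at most $\varepsilon$, in time polynomial in $N$, the arity of $h$, $1/\varepsilon$ and $\log(1/\delta)$. If $h$ too has arity at most $j$, the classifier is itself such a clause.*

*Proof.* Apply Theorem 1 with $U$ the sample. Classify by the coverage procedure of Section 3.1, rejecting if a determinate literal has several matches. This classifier agrees with the sample. It is described by $s$ bits, where $s$ is polynomial and independent of the sample size $m$.

As in Blumer et al. [1987], the probability that some such classifier of error above $\varepsilon$ agrees with the sample is at most $2^se^{-\varepsilon m}$. So $m\ge(s+\ln(1/\delta))/\varepsilon$ suffices. For the last claim, let $U$ contain all the atoms. $\square$

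## 4 Applying the Results

We now ask for a clause $H$ with $B,H\models e$ for every positive and no negative example, as in Kietz's Definition 9. Its additional consistency requirement holds automatically, since $h$ may be interpreted as the full relation.

### 4.1 Where coverage is logical consequence

Call $B$ *closed* if for every constant $a$ it contains

- $P(a)$ or $\neg P(a)$ for each $P$, and
- $[{\le}m\,r](a)$ for each $r$, where $m$ is the number of $r$-fillers of $a$ in $B$.

This is the closed-world setting in which Kietz learns from databases.

**Lemma 3 (Separating names).** *Let $g$ assign elements of an interpretation $I$ to the constants of $S$ so that all facts of $S$ are true and distinct $r$-fillers of a constant get distinct values. Then $S$ has a model $J$ with a map $\pi:J\to I$ that sends each constant $a$ to $g(a)$ and preserves all HL- and DL-predicates.*

*Proof.* Add the constants of $S$ to $I$ as new elements, each denoting itself. Give $a$ the primitive concepts and the $r$-successors of $g(a)$, but replace the successor $g(b)$ by $b$ whenever $r(a,b)\in S$. Add the remaining HL-facts of $S$.

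Let $\pi$ be $g$ on the new elements and the identity on the old ones. It preserves HL-atoms. Moreover, $x$ and $\pi(x)$ have the same primitive concepts, and $\pi$ is a bijection between their $r$-successors. By induction they satisfy the same DL-terms, so $J$ is a model of $S$. $\square$

**Theorem 2 (Learning with respect to consequence).** *If $H$ covers $e$, then $B,H\models e$. The converse holds if $B$ is closed, or if DL-literals stand only on head variables. In both settings Theorem 1 holds with logical consequence in place of coverage.*

*Proof.* Since $h$ occurs only in the head, $B,H\models e$ says that every model of $B$ has an assignment that satisfies the body and sends the head to $e$.

Suppose $H$ covers $e$, and let $I$ be a model of $B$. Give values to the new constants of $B^*$ as in Lemma 1. Lemma 3 yields a model $J$ of $B^*$. The match satisfies the body in $J$, and $\pi$ carries it to $I$.

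Conversely, suppose $B,H\models e$. Take a satisfying assignment in the model $M$ of Lemma 1 and drop second coordinates. The resulting substitution sends the head to $e$ and the HL-literals into $B^*$. Only the DL-literals remain.

- A head variable denotes the same constant in every model, so a DL-literal on it is entailed.
- If $B$ is closed, $B^*$ has no new constants, and by induction on $C$ each $C(a)$ has the same truth value in all models. Since $(a,\nu)$ and $(a,0)$ satisfy the same terms in $M$, the DL-literals are again entailed.

For the head-variable class, let step 3 of the algorithm offer $\alpha(X)$ only for head variables. The correctness proof is unchanged, because $\sigma$ sends head variables to head terms. $\square$

### 4.2 Where it is not

**Theorem 3 (Hardness for unrestricted consequence).** *Let $i\ge4$, $j\ge5$ and $k\ge15$. Deciding $B,H\models e$ for $ijk$-clauses is NP-hard. Deciding whether some $ijk$-clause, together with $B$, entails every positive and no negative example is coNP-hard. Both hold even if $h$ is unary and no constant has two fillers for the same role.*

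The proof is in the appendix. It follows that, unless P = NP, the whole class has no polynomial learning algorithm in the literal sense of Kietz's Definition 9. The cause is reasoning by cases, which Schaerf [1993] identified as a source of hardness in instance checking. Here it arises within one determinate-local rule.

## 5 Summary and Outlook

The learnability of $ijk$-clauses follows from a consistency test, a polynomial list of path terms, and elimination against the positive examples. The theorem holds for arbitrary ground facts when coverage means matching. It transfers to logical consequence for closed facts and for DL-terms on head variables, but not in general unless P = NP. We have not determined the least values of $i,j,k$ at which the hardness begins.

## A. Appendix: Proof of Theorem 3

### A.1 The construction

Let $F$ be a 3-CNF formula in the variables $\xi_1,\dots,\xi_n$, with three distinct variables in each clause. Put
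$$\alpha=\forall s.\forall s.\forall r.\forall r.{\ge}1\,s,\qquad \beta=\forall s.\neg P,\qquad \gamma=\forall s.\forall s.\forall r.\forall s.{\ge}1\,s .$$

The clause $H_F$ has head $h(X)$. Its determinate literals are
$$r(X,Y),\ r(Y,Y'),\ q_0(X,X_0),\ r(X_0,Z)$$
and, for $1\le l\le n$,
$$q_l(X,X_l),\ r(X_l,V_l),\ s(V_l,V'_l),\ t(V'_l,W_l).$$
Its DL-literals are $[\alpha\sqcap\beta](Y')$ and $\gamma(Z)$.

For each clause $\kappa$ of $F$, on the variables $\xi_{l_1},\xi_{l_2},\xi_{l_3}$, it has the local
$$r(u,Y),\ r(u',Z),\ R(v_1,W_{l_1}),\ R(v_2,W_{l_2}),\ R(v_3,W_{l_3}),\ p_\kappa(u,u',v_1,v_2,v_3).$$
Lower-case arguments are private variables, and $R(v,W)$ abbreviates
$$r(v,y),\ s(y,z),\ P(z),\ t(z,W)$$
with fresh $y,z$ at each use. Each local has 15 literals.

The set $B_0$ has the constants $\mathbf 0,\mathbf 1,\mathbf 2$ and the following facts:

- $r(\mathbf1,\mathbf1)$, $s(\mathbf1,\mathbf1)$, $t(\mathbf1,\mathbf1)$, and $q_l(\mathbf1,\mathbf1)$ for $0\le l\le n$;
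- $\neg P(\mathbf1)$ and $[\forall r.({\le}1\,s\sqcap\forall s.{\ge}1\,t)](\mathbf1)$;
- $r(\mathbf0,\mathbf0)$, $s(\mathbf0,\mathbf0)$, $P(\mathbf0)$, $t(\mathbf0,\mathbf1)$ and $r(\mathbf2,\mathbf1)$;
- $p_\kappa(u,u',v_1,v_2,v_3)$ for all $u,u'\in\{\mathbf1,\mathbf2\}$ and $v_1,v_2,v_3\in\{\mathbf0,\mathbf1\}$ such that $u=\mathbf2$, or $u'=\mathbf2$, or $(v_1,v_2,v_3)$ satisfies $\kappa$.

Let $B_1$ and $B_2$ be disjoint copies of the body of $H_F$, with its variables replaced by fresh constants, as in the canonical databases of Chandra and Merlin [1977]. Write $x_1,x_2$ for the copies of $X$, and put
$$B=B_0\cup B_1\cup B_2,\qquad E^+=\{h(x_1),h(x_2)\},\qquad E^-=\{h(\mathbf1)\}.$$
No constant has two fillers for one role, either in $B$ or in $B^*$. So $H_F$ is an $ijk$-clause for every $U$.

Let $I_0$ be the interpretation given by the HL-facts of $B$ and two further elements $c,d$ with
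$$r(\mathbf1,c),\quad r(c,d),\quad s(c,d),\quad t(d,d),\quad P(d).$$
It satisfies the two DL-facts of $B_0$. It satisfies those of $B_1$ and $B_2$ because the copies of $Y'$ and $Z$ have no $s$-successors. Thus $I_0$ is a model of $B$.

### A.2 Hardness of consequence

We show that $B,H_F\models h(\mathbf1)$ iff $F$ is satisfiable.

*Only if.* Take an assignment in $I_0$ that satisfies the body with $X=\mathbf1$. Then every $X_l$ is $\mathbf1$. Both $\alpha$ and $\gamma$ fail at $\mathbf1$, along the path $\mathbf1,\mathbf1,\mathbf1,c,d$, and $\beta$ fails at $c$. This forces $Y=Z=c$, and therefore $u=u'=\mathbf1$ in every local.

Each $W_l$ is $\mathbf1$ or $d$. In $I_0$, $R(v,\mathbf1)$ forces $v=\mathbf0$, and $R(v,d)$ forces $v=\mathbf1$. So making $\xi_l$ true iff $W_l=d$ satisfies $F$.

*If.* Let $F$ be satisfiable, and take any model of $B$. Send $X$ and all $X_l$ to $\mathbf1$. The only $s$-successor of $\mathbf1$ is $\mathbf1$, so $\beta$ holds there.

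We first choose $Y$ and $Y'$. If $\alpha$ holds at $\mathbf1$, take $Y=Y'=\mathbf1$. Otherwise some $rr$-path from $\mathbf1$ ends in an element without $s$-successors. That element satisfies $\alpha\sqcap\beta$, and the path supplies $Y$ and $Y'$.

Next we choose $Z$. If $\gamma$ holds at $\mathbf1$, take $Z=\mathbf1$. Otherwise there are $c',d'$ with $r(\mathbf1,c')$ and $s(c',d')$, where $d'$ has no $s$-successor. Since $d'$ is the only $s$-successor of $c'$, both $\alpha$ and $\gamma$ hold vacuously at $c'$. Take $Z=c'$. If moreover $d'$ is not in $P$, then $\beta$ also holds at $c'$, and we change the first choice to $Y=\mathbf1$, $Y'=c'$.

Two cases remain.

- **$Y=\mathbf1$ or $Z=\mathbf1$.** Send all $V_l,V'_l,W_l$ to $\mathbf1$. In each local take $v_1=v_2=v_3=\mathbf0$, which is possible because $R(\mathbf0,\mathbf1)$ holds. Take $(u,u')=(\mathbf2,\mathbf1)$ if $Y=\mathbf1$, and $(\mathbf1,\mathbf2)$ otherwise.
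- **Neither is $\mathbf1$.** Then $c',d'$ exist and $d'$ is in $P$. By $B_0$, it has a $t$-successor $w$, so $R(\mathbf1,w)$ holds. Fix a satisfying assignment of $F$. Send $(V_l,V'_l,W_l)$ to $(c',d',w)$ if $\xi_l$ is true, and to $(\mathbf1,\mathbf1,\mathbf1)$ if it is false. In each local take $u=u'=\mathbf1$, and let $v_1,v_2,v_3$ be the truth values.

In both cases the body is satisfied.

### A.3 Hardness of learning

By construction, $B,H_F$ entails both positive examples. If $F$ is unsatisfiable, A.2 therefore shows that $H_F$ is a solution.

Now let $F$ be satisfiable, and let $H$ be any clause that, together with $B$, entails both positive examples. Its head must be $h(X)$ for a variable $X$. Let $Q$ consist of the body literals connected to $X$ through shared variables. The remaining literals share no variable with $Q$ or the head, and they are jointly satisfiable in every model of $B$.

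In $I_0$, the conjunction $Q$ is satisfiable with $X=x_1$, and all its terms then take values among the constants of $B_1$. The same holds for $x_2$ and $B_2$. Hence $Q$ contains no constant.

Let $I$ be any model of $B$. By A.2, the body of $H_F$ has a satisfying assignment in $I$ with $X=\mathbf1$. Use it to give new values to the constants of both $B_1$ and $B_2$, and keep the values of $\mathbf0,\mathbf1,\mathbf2$. Since no constant has two fillers for one role, Lemma 3 gives a model $J$ of $B$ and a map $\pi:J\to I$ that sends $x_1$ to the value of $\mathbf1$.

Now $Q$ is satisfiable in $J$ with $X=x_1$. Applying $\pi$ shows that it is satisfiable in $I$ with $X=\mathbf1$. Thus $B,H\models h(\mathbf1)$, and $H$ is not a solution.

A solution therefore exists iff $F$ is unsatisfiable. $\square$
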